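\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bbm,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Nbb}{\mathbb{N}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\gr}{\operatorname{gr}}
\newcommand{\isdef}{:=}

\title[Approximation spaces of samplets]
{Approximation spaces of samplets for arbitrary distributions}
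\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Compressing data with samplets means approximating them by few terms of an
orthonormal basis of piecewise polynomials. We show that, for a suitable cluster
tree, this achieves the same algebraic $L^2$-rates as approximation with free
knots, however the data sites are distributed. For every finite Borel measure on
an interval and every $m$-dimensional space of square-integrable primitives
containing the constants, we construct a binary tree whose samplets reproduce any
function consisting of $n$ pieces to relative accuracy $\varepsilon$ with
$O(m^6n\log(2m/\varepsilon))$ terms. Neither midpoint nor median bisection has this
property. Multivariate data are covered by ordering them along a space-filling
curve. As consequences, we characterize the approximation spaces of the basis,
prove that hard thresholding converges almost everywhere, and show that the
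$\ell^q$-sparsity, $0<q<2$, of ergodically sampled data is asymptotically
equivalent to that of the underlying function. Finally, for polynomial primitives
of degree $k$ and any distribution on the unit cube, the basis attains, up to a
constant factor, every algebraic $n$-term bound that some orthonormal basis attains
on a H\"older ball of order at most $k+1$. No constant depends on the distribution.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
The success of wavelet compression is explained by a theorem of nonlinear
approximation. On an interval with the Lebesgue measure, keeping the $n$ largest
coefficients in a fixed wavelet basis of sufficient order yields the same rates of
convergence as fitting a piecewise polynomial with $n$ optimally placed knots,
see \cite{P88,DJP92,DV98}. For scattered data, the role of wavelets is taken by
samplets \cite{HM22,BM24}, which descend from the bases of \cite{ABCR93,A93}. They
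are orthonormal, have vanishing moments and admit a transform of linear cost on
every point set. It is natural to ask whether they also compress as well as
wavelets on every point set.

Giacchi, Multerer and Quizi \cite{GMQ26} have identified the continuous object
behind this question. If the sites are drawn from a positive density and a
hierarchical partition of finite depth is fixed, samplets converge to multiwavelets
that are orthonormal with respect to the sampling distribution. These multiwavelets
are complete in $L^2$ when the cells shrink. The study of their approximation spaces
is left open in \cite{GMQ26}. Moreover, convergence on fixed levels does not decide
whether the samples of a compressible function remain compressible as their number
grows, since this involves all levels at once.

Orthonormal piecewise polynomial bases exist for arbitrary measures, see the
weighted Alpert wavelets of \cite{RSW21}. The results on their approximation spaces
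that we know of require more structure. The Haar system is compared with adaptive
piecewise constants in \cite{CDPX99}, and anisotropic dyadic partitions are treated
in \cite{P03}, in both cases for the Lebesgue measure. Closest to the present article
is the work of Gulgowski, Kamont and Passenbrunner \cite{GKP23}. They fix a binary
filtration of a probability space and assume that the primitives satisfy a
Remez-type stability inequality on its atoms. They then characterize when the
associated orthonormal system has the same approximation spaces in $L^p$ as the
dictionary of all primitives restricted to atoms. Scattered data need not satisfy
such an inequality with a uniform constant. A single site may dominate a local Gram
matrix, and the sites of a cluster may lie close to an algebraic variety.

We show that, in $L^2$, no assumption on the measure is needed if the cluster tree is
chosen appropriately. Let $\sigma_r(f)$ be the error of best $r$-term approximation in
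the samplet basis constructed below. Let $E_n(f)$ be the error of best approximation
by functions that coincide with a primitive on each of $n$ freely chosen intervals.
Our main result is the inequality
\begin{equation}\label{eq:intro}
\sigma_r(f)\le E_n(f)+\sqrt K\,e^{-r/(Kn)}\|f\|,\qquad K=Cm^6,
\end{equation}
where $m$ is the dimension of the space of primitives and $C$ is an absolute
constant. It holds for every finite measure on an interval and all
square-integrable primitives that include the constants. In several variables,
intervals are understood along the Morton curve. The competitors then include all
piecewise polynomials on adaptive dyadic partitions.

Our contributions are the following.
\begin{itemize}
\item We construct a cluster tree from the local Gram matrices and prove
\eqref{eq:intro}, see Theorem~\ref{th:main}. For $N$ equally weighted sites and fixed
$m$, the construction takes $O(N\log N)$ operations and the transform $O(N)$.
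For midpoint and median bisection, \eqref{eq:intro} fails for every $K$.

\item We show that this basis and free-knot approximation have the same approximation
spaces, and that these are Lorentz spaces of coefficients, see
Theorem~\ref{th:spaces}.

\item We prove a maximal inequality and almost everywhere convergence for hard
thresholding of $L^2$-functions in this basis, see Theorem~\ref{th:threshold}.

\item We establish a limit theorem that involves all levels. For stationary ergodic
sites and $0<q<2$, the $\ell^q$-quasi-norm of the samplet coefficients of the data is
asymptotically equivalent to that of the multiwavelet coefficients of the function,
see Theorem~\ref{th:limit}.

\item For polynomial primitives of degree $k$, we show for each individual
distribution that no orthonormal basis has a better algebraic $n$-term bound on a
H\"older ball of order at most $k+1$, up to a constant, see Theorem~\ref{th:optimal}.
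\end{itemize}

For constant primitives and a measure without atoms, \eqref{eq:intro} follows by
halving the mass of each cluster. In general, every primitive $p$ defines its own
measure $p^2\mu$, and these measures cannot be halved by a common cut. Cuts made
for one primitive may chop the mass of another into many comparable pieces, which
destroys sparsity. We prevent this by letting the cuts of a cluster depend on the
mass split off since each of its ancestors. The key step is to show that it suffices
to take boundedly many ancestors into account, regardless of the depth.

Section~\ref{sec:prelim} fixes the setting and discusses the customary trees. The new
tree is constructed in Section~\ref{sec:tree}. In Section~\ref{sec:free}, we prove
\eqref{eq:intro} and derive the results on approximation spaces and thresholding.
Section~\ref{sec:limit} treats the infinite data limit and Section~\ref{sec:optimal}
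the H\"older classes. We conclude in Section~\ref{sec:conclusion}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Measures and primitives}\label{subsec:setting}
Throughout, $\mu\neq0$ is a finite Borel measure on $[0,1]$. We write
$(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and the norm of $L^2(\mu)$. The
\emph{primitives} form an $m$-dimensional space $\Pcal$ of real Borel functions. We
assume that they are square-integrable and that $1\in\Pcal$. Nonzero primitives may
vanish almost everywhere on parts of $[0,1]$ or on all of it. \emph{Intervals} may be
open, closed or half-open, and single points count as intervals.

This setting contains the multivariate one. Interleaving the binary digits of the
coordinates, with terminating expansions for dyadic rationals, defines an injective
map $[0,1)^d\to[0,1]$ that generates the Borel $\sigma$-algebra of the cube. It induces
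the \emph{Morton order}, in which all half-open dyadic cubes, and all boxes obtained
by cyclic bisection, are intervals. We use this map to transport measures and
functions from $[0,1)^d$ to $[0,1]$. Thus $\Pcal$ may be the space $\Pcal_k$ of
$d$-variate polynomials of total degree at most $k$, or the polynomial space of a
downward closed index set as in \cite{GMQ26}.

For a Borel set $S$, the local Gram matrix is regarded as the quadratic form
\[
W_S[p]\isdef\int_Sp^2\dd\mu,\qquad p\in\Pcal.
\]
If $M$ is a positive semidefinite form on $\Pcal$, we put $|p|_M\isdef M[p]^{1/2}$. For
an arbitrary form $X$, let $n_+(X)$ be the number of its positive eigenvalues. It is
monotone in $X$. The form $X$ is positive definite on some subspace of dimension
$n_+(X)$ and nonpositive on some subspace of dimension $m-n_+(X)$.

\subsection{Samplets}
For an interval $\tau$, let $\Pcal^\tau\isdef\{p\one_\tau:p\in\Pcal\}\subset L^2(\mu)$
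and let $P_\tau$ be the orthogonal projection onto $\Pcal^\tau$. Consider a binary tree
of intervals, called clusters, with root $[0,1]$. If $\tau$ has the children
$\tau_1,\tau_2$, the \emph{samplets} of $\tau$ are the elements of an orthonormal basis of
\begin{equation}\label{eq:detail}
(\Pcal^{\tau_1}\oplus\Pcal^{\tau_2})\ominus\Pcal^\tau .
\end{equation}
They are supported in $\tau$ and orthogonal to all primitives. The samplets of all
clusters, together with an orthonormal basis of $\Pcal^{[0,1]}$, form the
\emph{samplet system} of the tree.

Here, we identify the signed measure $\psi\mu$ with its density $\psi$. For an empirical
measure $\widehat\Pbb_N=\frac1N\sum_{i=1}^N\delta_{x_i}$, we recover the samplets of
\cite{HM22}, with the convention that a cluster keeps as many scaling functions as
the rank of its moment matrix. For a distribution $\Pbb$ with a density, we recover the
multiwavelets of \cite{GMQ26}. We speak of samplets in either case.

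\subsection{Nonlinear approximation}
Let $\Sigma_0\isdef\{0\}$. For $n\ge1$, let $\Sigma_n$ consist of all functions
$\sum_ip_i\one_{I_i}$, where $p_i\in\Pcal$ and the $I_i$ form a partition of $[0,1]$ into
at most $n$ intervals. Given an orthonormal basis $\Psi$ of $L^2(\mu)$, we set
\[
E_n(f)\isdef\inf_{g\in\Sigma_n}\|f-g\|,\qquad
\sigma_n(f)\isdef\inf_{\Lambda\subset\Psi,\ |\Lambda|\le n}
\Big\|f-\sum_{\psi\in\Lambda}(f,\psi)\psi\Big\|.
\]
A samplet has at most three knots. Hence, every samplet basis satisfies
\begin{equation}\label{eq:easy}
E_{3n+1}(f)\le\sigma_n(f).
\end{equation}
For the two customary trees, there is no converse of the form \eqref{eq:intro}.

\begin{proposition}\label{prop:standard}
For arbitrarily large $N$, there are $N$ equally weighted sites in $[0,1]$ and a nonzero
$g\in\Sigma_2$ such that $\sigma_r(g)\ge\|g\|/2$
\begin{enumerate}
\item[(i)] for all $r\le N/8$, if $\Pcal=\Pcal_0$ and the tree is obtained by midpoint
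bisection,
\item[(ii)] for all $r\le c\log N$, if $\Pcal=\Pcal_1$ and the tree is obtained by median
bisection.
\end{enumerate}
Here, $c>0$ is an absolute constant.
\end{proposition}

\begin{proof}
We may use the counting measure. For (i), let $N$ be even, let $x_i=2^{-i}$, and let $g$
be the indicator function of the $N/2$ smallest sites. For $N/2\le n\le N$, the $n$
smallest sites form a cluster $\tau$ with $\|P_\tau g\|^2=N^2/(4n)$. The consecutive
differences of these numbers are squared samplet coefficients of $g$. Each is at most
$1$ and their sum is $N/4$. Thus $\sigma_r(g)^2\ge N/4-r$, while $\|g\|^2=N/2$.

For (ii), let $N=4^J$ and $x_i=i^{-1/2}$. The sets $\tau^j=\{x_i:i\le2^j\}$ are clusters.
Put $g=x\one_{\tau^J}$, so that $\|g\|^2=J\log2+O(1)$ and $(g,1)\le2\cdot2^{J/2}$. Let
$J\le j\le2J$. The mean $\bar x$ of the sites in $\tau^j$ is at most $2\cdot2^{-j/2}$.
Therefore, $(g,x-\bar x)=J\log2+O(1)$ and $W_{\tau^j}[x-\bar x]=j\log2+O(1)$, which gives
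\[
\|P_{\tau^j}g\|^2=\frac{J^2}{j}\log2+O(1).
\]
The samplets of each of the clusters $\tau^{J+1},\ldots,\tau^{2J}$ thus carry an amount
$O(1)$ of the energy of $g$, and together they carry $\frac12\|g\|^2+O(1)$. It follows
that $\sigma_r(g)^2\ge\frac12\|g\|^2-O(r+1)$.
\end{proof}

\section{Cluster trees from Gram matrices}\label{sec:tree}

\subsection{Cutting an interval}
Removing finitely many points from an interval leaves finitely many intervals, which
we call \emph{gaps}. For intervals $\rho\subset\tau$, let $\tau_{<\rho}$ be the part of
$\tau$ to the left of $\rho$. For positive semidefinite forms $R,L,M$, we define
\[
\gr_R(L,M)\isdef\max\{\dim\Gcal:\ \Gcal\subset\Pcal\text{ a subspace on which }R
\text{ is positive definite and }L\ge M\}.
\]
This number is nondecreasing in $L$ and nonincreasing in $M$.

We use two kinds of cuts. The first kind consists of quantiles of the inverse
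Christoffel function, a weight familiar from least squares sampling \cite{CM17}.

\begin{lemma}\label{lem:cuts}
Let $\tau$ be an interval and let $R=W_\tau$.
\begin{enumerate}
\item[(i)] There are at most $256m$ points whose removal from $\tau$ leaves only gaps
$\rho$ with $W_\rho\le R/256$.
\item[(ii)] For every positive semidefinite form $M$, there are at most $m$ points such
that each interval $\rho\subset\tau$ containing none of them satisfies
\[
\gr_R(W_{\tau_{<\rho}},M)\ge n_+(W_\rho-M).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\{p_i\}$ be an orthonormal basis of $\Pcal^\tau$. The measure
$\nu=\sum_ip_i^2\mu$ has mass at most $m$, and $W_\rho\le\nu(\rho)R$ by the Cauchy--Schwarz
inequality. After removing the quantiles $\inf\{z:\nu([0,z])\ge i/256\}$, where $i$ runs
through the integers with $0<i<256\nu(\tau)$, each gap has $\nu(\rho)\le1/256$.

(ii) Choose a complement $\mathcal Y$ of $\ker R$ in $\Pcal$ that is $M$-orthogonal to
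$\ker R$. This is possible because $M$ is positive semidefinite. If $0\le X\le R$, then
$X-M$ is block diagonal with respect to $\mathcal Y\oplus\ker R$ and nonpositive on
$\ker R$. Hence, $X-M$ is positive definite on a subspace of $\mathcal Y$ of dimension
$n_+(X-M)$.

For $i=1,\ldots,m$, let
\[
Z_i\isdef\{z\in\tau:n_+(W_{\tau\cap[0,z]}-M)\ge i\}.
\]
We select the point $z_i\isdef\inf Z_i$ whenever $Z_i\neq\emptyset$. The map
$z\mapsto W_{\tau\cap[0,z]}$ is right-continuous, and the set of $i$-dimensional subspaces
of $\mathcal Y$ is compact. Consequently, $W_{\tau\cap[0,z_i]}\ge M$ holds on an
$i$-dimensional subspace of $\mathcal Y$, on which $R$ is positive definite.

Now suppose that $\rho$ avoids the selected points and that $i=n_+(W_\rho-M)\ge1$.
Positive eigenvalues persist under small perturbations, so
$n_+(W_{\rho\cap[0,z]}-M)\ge i$ for some $z\in\rho$. This $z$ belongs to $Z_i$, whence
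$z\ge z_i$. As $z_i\notin\rho$, the whole interval $\rho$ lies to the right of $z_i$. Thus
$W_{\tau_{<\rho}}\ge W_{\tau\cap[0,z_i]}$, and the claim follows.
\end{proof}

\subsection{Construction of the tree}
We first build a tree $\Tcal$ with boundedly many children per cluster. Its
\emph{leaves} are single points, and all other clusters are called \emph{inner}. The
root $[0,1]$ is inner and has level $0$. A \emph{branch} is a sequence
$[0,1]=\tau_0\supset\tau_1\supset\cdots\supset\tau_j$ of inner clusters, each a child of
the preceding one. Given a branch and $0\le a\le l\le j$, we set
\begin{equation}\label{eq:forms}
R_l\isdef W_{\tau_l},\qquad M_l^a\isdef W_{(\tau_a)_{<\tau_l}},\qquad
\kappa_l^a\isdef n_+(R_l-M_l^a),
\end{equation}
and $L_l\isdef M_{l+1}^l$ for $l<j$. Thus $L_l\le R_l$ is the mass left behind in the step
from $\tau_l$ to $\tau_{l+1}$, and $M_l^a=L_a+\cdots+L_{l-1}$. The index
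$\kappa_l^a\in\{0,\ldots,m\}$ counts the directions in which $\tau_l$ is heavier than
everything left behind since level $a$. It is nonincreasing in $l$ and nondecreasing
in $a$.

\begin{definition}\label{def:marked}
A level $a\in\{0,\ldots,j\}$ is \emph{marked} for $\tau_j$ if $a\ge j-m-1$, or if
$a<j-m-1$ and $\kappa_l^a\neq\kappa_l^{a+1}$ for some $l\in\{j-m-1,\ldots,j\}$.
\end{definition}

For fixed $l$, the sequence $a\mapsto\kappa_l^a$ has at most $m$ jumps. Hence, at most
$(m+1)(m+2)$ levels are marked. The inner cluster $\tau_j$ is subdivided as follows.
\begin{enumerate}
\item[1.] For each marked level $a$, remove from $\tau_j$ the points given by
Lemma~\ref{lem:cuts}(ii) for $M=256M_j^a$. Do the same with left and right interchanged
in the lemma, in \eqref{eq:forms} and in Definition~\ref{def:marked}.
\item[2.] Apply Lemma~\ref{lem:cuts}(i) to each gap left by Step 1 and remove the
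resulting points as well.
\item[3.] The children of $\tau_j$ are the removed points, which become leaves, and the
remaining gaps, which become inner clusters. Children of measure zero are discarded.
\end{enumerate}
Each cluster has at most $b$ children, where $b=O(m^4)$. Let $\tau_{j+1}$ be an inner child
of $\tau_j$, and let $\rho$ be the gap from Step 1 that contains it. Then
$256R_{j+1}\le W_\rho$ and $L_j\ge W_{(\tau_j)_{<\rho}}$. We obtain
\begin{equation}\label{eq:contraction}
R_{j+1}\le R_j/256
\end{equation}
and
\begin{equation}\label{eq:served}
\gr_{R_j}(L_j,256M_j^a)\ge n_+(R_{j+1}-M_j^a)\qquad\text{for every marked }a.
\end{equation}

Finally, we make the tree binary by merging consecutive children of each cluster in
pairs, in any order. \emph{From now on, $\Psi$ denotes the samplet system of this binary
tree}, $\sigma_n$ refers to $\Psi$, and $Tf\isdef\big((f,\psi)\big)_{\psi\in\Psi}$. All
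statements hold for every admissible choice of cuts, mergers and bases in
\eqref{eq:detail}.

For an inner cluster $\tau\in\Tcal$, the samplets created while merging its children form
an orthonormal basis $\Psi_\tau$ of the range of the orthogonal projection
\[
\Delta_\tau\isdef\sum_{\rho\text{ child of }\tau}P_\rho-P_\tau .
\]
If $\tau$ is the root, we add the basis of $\Pcal^{[0,1]}$ to $\Psi_\tau$. Then the sets
$\Psi_\tau$ partition $\Psi$, and $|\Psi_\tau|\le mb$. Below, clusters, children and levels
always refer to $\Tcal$.

\begin{proposition}\label{prop:basis}
The system $\Psi$ is an orthonormal basis of $L^2(\mu)$. If $\mu=\widehat\Pbb_N$ and the
values of a basis of $\Pcal$ at the sites are given, the tree and its filter coefficients
can be computed with $O(N\log N)$ exact real operations and $Tf$ with $O(N)$ operations.
The constants depend only on $m$.
\end{proposition}

\begin{proof}
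The inner clusters of level $j$ and the leaves of level at most $j$ partition $[0,1]$ up
to a null set, and their indicator functions lie in the span of $\Psi$. Applying
\eqref{eq:contraction} to $p=1$ shows that an inner cluster of level $j$ has mass at most
$256^{-j}\mu([0,1])$. The indicator function of an interval is constant on all but at most
two of these clusters. It therefore lies in the closed span of $\Psi$, which proves
completeness.

For $\mu=\widehat\Pbb_N$, the same mass bound shows that there are $O(\log N)$ levels. A
cluster with two or more distinct sites has at least two children, so there are $O(N)$
clusters. After sorting the sites, a cluster of level $j$ with $n$ sites is subdivided with
$O(j+n)$ operations. Indeed, the forms $M_j^a$ are updated from those of the parent, each
index $n_+$ is found by symmetric elimination, and the cuts are found by a bounded number
of scans through the sites. On a binary tree with at most $N$ leaves, the filter
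coefficients and the transform are obtained at linear cost by the QR recursion of
\cite{HM22}.
\end{proof}

\subsection{Gram matrices along a branch}
We show that \eqref{eq:served} extends to all levels, with a smaller constant. The tool
is a stable splitting of the primitives into a part whose accumulated mass grows quickly
and a part with little mass remaining.

\begin{lemma}\label{lem:split}
Let $0\le M'\le M$ and $0\le L\le R$ be forms. Let $\Gcal,\Ecal\subset\Pcal$ be subspaces
with $\dim\Gcal+\dim\Ecal=m$. Assume that $R$ is positive definite and $L\ge16M$ on
$\Gcal$, and that $R\le M'$ on $\Ecal$. Then $\Pcal=\Gcal\oplus\Ecal$. If $p=g+e$ with
$g\in\Gcal$ and $e\in\Ecal$, and if $t=|p|_{M'+L}$, then
\[
|g|_M\le t/2,\qquad|g|_{M+L}\le3t,\qquad|e|_R\le2t.
\]
\end{lemma}

\begin{proof}
On $\Gcal\cap\Ecal$ we have $16R\le16M\le L\le R$. Hence, $R$ vanishes there and the
intersection is trivial. Next, $|e|_R\le|e|_{M'}\le|p|_{M'}+|g|_M$, so that
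\[
4|g|_M\le|g|_L\le|p|_L+|e|_R\le|p|_L+|p|_{M'}+|g|_M\le\sqrt2\,t+|g|_M .
\]
This gives $|g|_M\le t/2$, and then $|g|_L\le2t$ and $|e|_R\le2t$.
\end{proof}

\begin{proposition}\label{prop:growth}
For every branch $\tau_0\supset\cdots\supset\tau_{j+1}$ and every $a\le j$, we have
\begin{equation}\label{eq:growth}
\gr_{R_j}(L_j,16M_j^a)\ge n_+(R_{j+1}-M_j^a)\ge\kappa_{j+1}^a.
\end{equation}
\end{proposition}

\begin{proof}
The second inequality follows from $M_j^a\le M_{j+1}^a$. We prove the first by induction
on $j$. For marked $a$ it follows from \eqref{eq:served}. This settles the case
$j\le m+1$.

Let $a$ be unmarked and let $a'$ be the smallest marked level greater than $a$. Then
$a'\le j-m-1$, and $\kappa_l^a=\kappa_l^{a'}$ for $l=j-m-1,\ldots,j$. These $m+2$ numbers
are monotone and lie in $\{0,\ldots,m\}$. Hence, there is an $l$ with $a'\le l<j$ and
\[
\kappa_{l+1}^a=\kappa_l^a=\kappa_l^{a'}=:\kappa .
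\]
The induction hypothesis provides a subspace $\Gcal$ of dimension $\kappa$ on which $R_l$
is positive definite and $L_l\ge16M_l^a$. Since $\kappa_l^{a'}=\kappa$, there is a subspace
$\Ecal$ of dimension $m-\kappa$ on which $R_l\le M_l^{a'}$. We apply Lemma~\ref{lem:split}
with
\[
M'=M_l^{a'},\qquad M=M_l^a,\qquad L=M_j^l\ge L_l,\qquad R=R_l .
\]
Note that $M'+L=M_j^{a'}$, $M+L=M_j^a$ and $R_j\le R_l$. The projection $\Pi$ onto $\Gcal$
along $\Ecal$ therefore satisfies
\begin{equation}\label{eq:compare}
|\Pi p|_{M_j^a}\le3|p|_{M_j^{a'}},\qquad|p-\Pi p|_{R_j}\le2|p|_{M_j^{a'}}
\qquad\text{for all }p\in\Pcal.
\end{equation}

As $a'$ is marked, \eqref{eq:served} yields a subspace $\Gcal'$ on which $R_j$ is positive
definite and $L_j\ge256M_j^{a'}$, with
\[
\dim\Gcal'\ge n_+(R_{j+1}-M_j^{a'})\ge n_+(R_{j+1}-M_j^a).
\]
Let $p\in\Gcal'$ be nonzero and put $t=|p|_{M_j^{a'}}$. Then
$16t\le|p|_{L_j}\le|p|_{R_j}$, and \eqref{eq:compare} gives
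\[
|\Pi p|_{R_j}\ge|p|_{R_j}-2t\ge\tfrac78|p|_{R_j}>0,\qquad
|\Pi p|_{L_j}\ge|p|_{L_j}-2t\ge14t\ge4|\Pi p|_{M_j^a}.
\]
Thus $\Pi\Gcal'$ has the same dimension as $\Gcal'$, and on $\Pi\Gcal'$ the form $R_j$ is
positive definite and $L_j\ge16M_j^a$.
\end{proof}

As a consequence, the mass that a primitive leaves behind along a branch concentrates
near at most $m+2$ levels.

\begin{proposition}\label{prop:peaks}
Let $\tau_0\supset\cdots\supset\tau_j$ be a branch and let $a\le j$. There is a set
$B\subset\{a,\ldots,j\}$ with $j\in B$ and $|B|\le m+2$ such that
\[
|p|_{L_l}\le4\cdot2^{-\dist(l,B)}|p|_{M_j^a}\qquad\text{for all }p\in\Pcal
\text{ and }a\le l<j.
\]
\end{proposition}

\begin{proof}
We omit the superscript $a$. Let $B$ consist of $a$, $j$ and the at most $m$ levels
$l\in\{a,\ldots,j-1\}$ with $\kappa_{l+1}<\kappa_l$. For $l\in B$, the claim follows from
$L_l\le M_j$. Otherwise, let $u<l<w$ be the neighbors of $l$ in $B$. Then
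$\kappa_{u+1}=\cdots=\kappa_w=:\kappa$. Choose a subspace $\Ecal$ of dimension $m-\kappa$ on
which $R_{u+1}\le M_{u+1}$. By monotonicity, $R_i\le M_i$ on $\Ecal$ for all $i\ge u+1$. Set
\[
\delta_i\isdef\min_{e\in\Ecal}|p-e|_{M_i}.
\]
Let $u+1\le i<w$. By Proposition~\ref{prop:growth}, there is a subspace $\Gcal$ of
dimension $\kappa$ on which $R_i$ is positive definite and $L_i\ge16M_i$. We apply
Lemma~\ref{lem:split}, with $M'=M=M_i$, $L=L_i$ and $R=R_i$, to an element of $p+\Ecal$ whose
$M_{i+1}$-seminorm is $\delta_{i+1}$. Its component in $\Gcal$ also belongs to $p+\Ecal$.
This shows that $\delta_i\le\delta_{i+1}/2$, and hence
\[
\delta_{l+1}\le2^{-(w-l-1)}\delta_w\le2^{-(w-l-1)}|p|_{M_j}.
\]
Now let $e\in\Ecal$ attain $\delta_{l+1}$. Being an $M_{l+1}$-orthogonal projection of $p$,
it satisfies $|e|_{M_{l+1}}\le|p|_{M_j}$. By \eqref{eq:contraction},
\[
|e|_{R_l}\le2^{-(l-u-1)}|e|_{R_{u+1}}\le2^{-(l-u-1)}|e|_{M_{u+1}}
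\le2^{-(l-u-1)}|p|_{M_j}.
\]
Since $L_l\le M_{l+1}$ and $L_l\le R_l$, we have $|p|_{L_l}\le\delta_{l+1}+|e|_{R_l}$, which
completes the proof.
\end{proof}

The construction is symmetric, so Proposition~\ref{prop:peaks} also holds with left and
right interchanged.

\section{Samplets and free knots}\label{sec:free}

\subsection{Decay of the coefficients}
We first consider a single piece. Its endpoints are arbitrary, and its norm may be tiny
compared with the norm of the same primitive on the clusters that it meets.

\begin{lemma}\label{lem:piece}
There is an absolute constant $C$ such that, for every interval $I$, every $p\in\Pcal$ and
every $0<q\le1$,
\[
\sum_{\psi\in\Psi}|(p\one_I,\psi)|^q\le\frac{Cm^6}{q}\|p\one_I\|^q .
\]
\end{lemma}

\begin{proof}
Let $g=p\one_I$ and assume that $\|g\|=1$. Suppose that $\rho$ is an inner child of $\tau$
and that $h$ vanishes outside $\rho$. By \eqref{eq:contraction}, every $p'\in\Pcal$
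satisfies $|(h,p')|\le\|P_\rho h\|\,|p'|_{W_\rho}\le\frac1{16}\|P_\rho h\|\,|p'|_{W_\tau}$.
Hence,
\begin{equation}\label{eq:upward}
\|P_\tau h\|\le\tfrac1{16}\|P_\rho h\|.
\end{equation}

We have $\Delta_\tau g=0$ if $\tau\subset I$ or $\tau\cap I=\emptyset$. Every other inner
cluster $\tau$ is of one of the following types:
\begin{enumerate}
\item[(a)] $\tau$ contains $I$;
\item[(b)] $\tau$ meets $I$, contains a point to the right of $I$, and $I$ contains a point
to the left of $\tau$;
\item[(c)] the mirror image of (b).
\end{enumerate}
Two clusters of the same type intersect and are therefore nested, and all clusters between
them are of this type too. Thus each type forms a finite or infinite chain of consecutive
levels. Let $\tau_a\supset\cdots\supset\tau_j$ be a finite initial part of such a chain, and
put $y_l\isdef\|P_{\tau_l}g\|\le1$.

Consider type (b). Then $(\tau_a)_{<\tau_j}\subset I$, so $|p|_{M_j^a}\le1$. For $a\le l<j$,
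the function $g$ equals $p$ on the part of $\tau_l$ to the left of $\tau_{l+1}$ and vanishes
on the part to the right. Its restriction to $\tau_l\setminus\tau_{l+1}$ thus has norm
$|p|_{L_l}$. From \eqref{eq:upward} and $\|\Delta_\tau g\|\le\|\sum_\rho P_\rho g\|$, where
$\rho$ runs through the children of $\tau$, we get
\begin{equation}\label{eq:recursion}
y_l\le|p|_{L_l}+\tfrac1{16}y_{l+1},\qquad\|\Delta_{\tau_l}g\|\le|p|_{L_l}+y_{l+1}.
\end{equation}
Take $B$ from Proposition~\ref{prop:peaks} and let $\varepsilon_l\isdef2^{-\dist(l,B)}$. Then
$|p|_{L_l}\le4\varepsilon_l$, $\varepsilon_{l+1}\le2\varepsilon_l$ and $\varepsilon_j=1$.
Downward induction gives $y_l\le5\varepsilon_l$, and therefore
\begin{equation}\label{eq:decay}
\|\Delta_{\tau_l}g\|\le14\varepsilon_l\qquad\text{for }a\le l\le j.
\end{equation}
Type (c) is symmetric. For type (a), the inequalities \eqref{eq:recursion} hold without the
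terms $|p|_{L_l}$, and \eqref{eq:decay} follows with $B=\{j\}$.

In each case, $\sum_l\varepsilon_l^q\le2(m+2)/(1-2^{-q})=O(m/q)$, independently of $j$.
Consequently, $\sum_\tau\|\Delta_\tau g\|^q=O(m/q)$. Each inner cluster has at most
$mb=O(m^5)$ samplets, and their coefficients are bounded by $\|\Delta_\tau g\|$. The basis of
$\Pcal^{[0,1]}$ contributes at most $m$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
There is an absolute constant $C$ such that, with $K=Cm^6$, the following holds for all $\mu$
and $\Pcal$ as in Subsection~\ref{subsec:setting}. For every $f\in L^2(\mu)$, $n\ge1$ and
$r\ge0$,
\[
\sigma_r(f)\le E_n(f)+\sqrt K\,e^{-r/(Kn)}\|f\|.
\]
\end{theorem}

\begin{proof}
Choose $K\ge e^2$ such that Lemma~\ref{lem:piece} holds with the factor $K/(eq)$. Let
$g=\sum_ip_i\one_{I_i}\in\Sigma_n$ with $\|g\|=1$. Let $c_1\ge c_2\ge\cdots$ be the moduli of
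its coefficients, continued by zeros if $\Psi$ is finite. The lemma and H\"older's inequality
give, for $0<q\le1$ and $\nu\ge1$,
\[
\nu c_\nu^q\le\frac K{eq}\sum_i\|p_i\one_{I_i}\|^q\le\frac K{eq}\,n^{1-q/2}.
\]
For $\nu\ge Kn$ we may take $q=Kn/\nu$, and we find $c_\nu\le n^{-1/2}e^{-\nu/(Kn)}$. For
$r\ge Kn$, this implies
\[
\sigma_r(g)^2=\sum_{\nu>r}c_\nu^2\le\frac1n\int_r^\infty e^{-2t/(Kn)}\dd t
\le Ke^{-2r/(Kn)}.
\]
For $r<Kn$ the same bound holds, because its right-hand side is at least $1$.

Given $f$ and a partition into at most $n$ intervals $I_i$, let $g=\sum_iP_{I_i}f$. Then
$\|g\|\le\|f\|$ and $\sigma_r(f)\le\|f-g\|+\sigma_r(g)$. It remains to take the infimum over
all partitions.
\end{proof}

\subsection{Approximation spaces}
The passage from Theorem~\ref{th:main} to approximation spaces follows the usual route, see
\cite{DV98}. We denote the Lorentz sequence spaces by $\ell^{q,t}$.

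\begin{theorem}\label{th:spaces}
Let $\alpha>0$, $0<t\le\infty$ and $1/q=\alpha+1/2$. For all $f\in L^2(\mu)$,
\[
\big\|\big((n+1)^{\alpha-1/t}E_n(f)\big)_{n\ge0}\big\|_{\ell^t}\asymp
\big\|\big((n+1)^{\alpha-1/t}\sigma_n(f)\big)_{n\ge0}\big\|_{\ell^t}\asymp
\|Tf\|_{\ell^{q,t}},
\]
with constants depending only on $m$, $\alpha$ and $t$. In particular, for $0<q<2$,
\begin{equation}\label{eq:lq}
\|Tf\|_{\ell^q}^q\asymp\sum_{n\ge0}(n+1)^{-q/2}E_n(f)^q.
\end{equation}
\end{theorem}

\begin{proof}
The second equivalence holds for every orthonormal basis, see \cite[Section 5]{DV98}. One
half of the first follows from \eqref{eq:easy} and $E_0(f)=\sigma_0(f)$. For the other half,
we show that, for all $\beta>0$ and $\nu\ge0$,
\begin{equation}\label{eq:dyadic}
\sigma_{2^{\nu+2}}(f)\le C_{m,\beta}\Big(2^{-\beta\nu}\|f\|
+\sum_{i=0}^\nu2^{-\beta(\nu-i)}E_{2^i}(f)\Big).
\end{equation}
Take any $f_i\in\Sigma_{2^i}$ for $i=0,\ldots,\nu$, and let $f_{-1}=0$. Then
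$g_i\isdef f_i-f_{i-1}\in\Sigma_{2^{i+1}}$. The numbers $r_i=\lfloor2^{(\nu+i)/2}\rfloor$ sum
to at most $2^{\nu+2}$, and Theorem~\ref{th:main} yields
\[
\sigma_{2^{\nu+2}}(f)\le\|f-f_\nu\|+\sum_{i=0}^\nu\sigma_{r_i}(g_i)
\le\|f-f_\nu\|+\sqrt K\sum_{i=0}^\nu\exp\Big(-\frac{2^{(\nu-i)/2}}{4K}\Big)\|g_i\|.
\]
Using $\|g_i\|\le\|f-f_i\|+\|f-f_{i-1}\|$ and taking infima over the $f_i$ gives
\eqref{eq:dyadic}.

Now fix $\beta>\alpha$. Convolution with a geometrically decaying sequence is bounded on
$\ell^t$. Hence, \eqref{eq:dyadic} bounds the $\ell^t$-quasi-norm of
$(2^{\alpha\nu}\sigma_{2^{\nu+2}}(f))_\nu$ by a multiple of $\|f\|$ plus that of
$(2^{\alpha\nu}E_{2^\nu}(f))_\nu$. Since both error sequences are monotone, the claim follows.
\end{proof}

The first quantity in Theorem~\ref{th:spaces} does not involve a tree. The approximation
spaces are thus independent of the choices made in the construction. By \eqref{eq:easy}, they
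contain those of the samplet basis of any other tree of intervals with the same primitives.
This applies in particular to the multiwavelets of \cite{GMQ26} on cyclically bisected boxes.

\subsection{Pointwise convergence of thresholding}
Data are compressed by the hard thresholding operators
\[
H_\lambda f\isdef\sum_{|(f,\psi)|>\lambda}(f,\psi)\psi,\qquad\lambda>0.
\]
To control them pointwise, we need a maximal inequality for the linear projections. It is a
form of the matrix weighted Doob inequality of \cite{PPR18}, which rests on \cite{CT15}. We
include a short proof for our setting. It eliminates one primitive at a time, as is done for
least squares estimators in \cite{LRW79}.

\begin{lemma}\label{lem:doob}
For $f\in L^2(\mu)$, we have $\big\|\sup_{\tau\in\Tcal}|P_\tau f|\big\|\le(3^m-1)\|f\|$.
\end{lemma}

\begin{proof}
Keep $\Tcal$ fixed and choose a basis $p_1=1,p_2,\ldots,p_m$ of $\Pcal$. Let $P_\tau^i$ and
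$\Delta_\tau^i$ be the projections belonging to the span of $p_1,\ldots,p_i$. We prove the
bound $3^i-1$ for $P_\tau^i$ by induction. For $i=1$, it is Doob's inequality. For $i>1$, the
completeness argument of Proposition~\ref{prop:basis} gives
\[
\pi_\tau\isdef p_i\one_\tau-P_\tau^{i-1}p_i=\sum_{\rho\preceq\tau}\Delta_\rho^{i-1}p_i,
\]
where $\rho\preceq\tau$ runs through the inner clusters in the subtree of $\tau$. Moreover,
$P_\tau^if=P_\tau^{i-1}f+a_\tau\pi_\tau$ with $a_\tau=(f,\pi_\tau)/\|\pi_\tau\|^2$, where
$0/0\isdef0$.

Define a measure $\omega$ and a function $u$ on the set of inner clusters by
$\omega_\rho=\|\Delta_\rho^{i-1}p_i\|^2$ and $u_\rho=(f,\Delta_\rho^{i-1}p_i)/\omega_\rho$.
Then $\|u\|_{L^2(\omega)}\le\|f\|$. The subtree of $\tau$ has $\omega$-measure
$\|\pi_\tau\|^2$, and $a_\tau$ is the mean of $u$ over it. By Doob's inequality, the function
$u_\rho^*\isdef\max_{\tau\succeq\rho}|a_\tau|$ satisfies $\|u^*\|_{L^2(\omega)}\le2\|f\|$.

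For $\rho\preceq\tau$ we have $\pi_\rho=\pi_\tau\one_\rho-P_\rho^{i-1}\pi_\tau$. By the
induction hypothesis, $\pi_\tau^*\isdef\sup_{\rho\preceq\tau}|\pi_\rho|$ thus satisfies
$\|\pi_\tau^*\|\le3^{i-1}\|\pi_\tau\|$. Let $\mathcal S_t$ be the set of maximal clusters with
$|a_\tau|>t$. Then
\[
\big\|\sup_\tau|a_\tau\pi_\tau|\big\|^2
\le\int_0^\infty2t\sum_{\tau\in\mathcal S_t}\|\pi_\tau^*\|^2\dd t
\le9^{i-1}\int_0^\infty2t\,\omega(\{u^*>t\})\dd t\le4\cdot9^{i-1}\|f\|^2.
\]
Since $(3^{i-1}-1)+2\cdot3^{i-1}=3^i-1$, the induction is complete.
\end{proof}

For classical wavelets, the almost everywhere convergence of thresholding is due to
Tao~\cite{T96}. We follow his strategy, with \eqref{eq:contraction} taking the place of scaling.

\begin{theorem}\label{th:threshold}
For every $f\in L^2(\mu)$,
\[
\big\|\sup_{\lambda>0}|H_\lambda f|\big\|\le C_m\|f\|,
\]
and $H_\lambda f\to f$ holds $\mu$-almost everywhere as $\lambda\to0$.
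\end{theorem}

\begin{proof}
For a cluster $\rho$, let $k_\rho(x)\isdef\sup\{|p(x)|:p\in\Pcal,\ |p|_{W_\rho}\le1\}$ if
$x\in\rho$, and $k_\rho(x)\isdef0$ otherwise. Almost everywhere, $k_\rho^2$ is the sum of the
squares of an orthonormal basis of $\Pcal^\rho$, so $\|k_\rho\|^2\le m$. If $\rho$ is a child
of $\tau$, then almost everywhere on $\rho$
\[
\sum_{\psi\in\Psi_\tau}\psi^2\le k_\rho^2\qquad\text{and}\qquad k_\tau\le k_\rho.
\]
If $\rho$ is inner, \eqref{eq:contraction} improves the second bound to $k_\tau\le k_\rho/16$.
Put
\[
\eta_\tau^2\isdef\sum_{\psi\in\Psi_\tau}(f,\psi)^2,\qquad
S^2\isdef\sum_{\tau\text{ inner}}\eta_\tau^2\sum_{\rho\text{ child of }\tau}k_\rho^2 .
\]
Then $\|S\|^2\le mb\|f\|^2$.

For almost every $x$, the clusters $\tau_0\supset\tau_1\supset\cdots$ containing $x$ form an
infinite sequence or end in a leaf. By Lemma~\ref{lem:doob} and the density of the span of
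$\Psi$, we may assume that $P_{\tau_l}f(x)$ tends to $f(x)$, or ends with this value. We may
also assume that $S(x)<\infty$.

Let $l$ be the largest level for which $\Psi_{\tau_l}$ contains an element with
$|(f,\psi)|>\lambda$. If there is no such level, then $H_\lambda f(x)=0$. Otherwise,
$\lambda\le\eta_{\tau_l}$, and $P_{\tau_{l+1}}f(x)-H_\lambda f(x)$ is the sum of the discarded
terms from $\Psi_{\tau_0},\ldots,\Psi_{\tau_l}$. Therefore,
\begin{equation}\label{eq:tao}
|P_{\tau_{l+1}}f(x)-H_\lambda f(x)|\le\lambda\sqrt{mb}\sum_{i=0}^lk_{\tau_{i+1}}(x)
\le3\sqrt{mb}\,\eta_{\tau_l}k_{\tau_{l+1}}(x).
\end{equation}
The right-hand side is at most $3\sqrt{mb}\,S(x)$. Together with Lemma~\ref{lem:doob}, this
proves the maximal inequality.

If $l\to\infty$ as $\lambda\to0$, the right-hand side of \eqref{eq:tao} tends to zero because
$S(x)<\infty$. Otherwise, the clusters containing $x$ have only finitely many nonzero
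coefficients, and $H_\lambda f(x)=f(x)$ for small $\lambda$.
\end{proof}

\section{Sparsity in the infinite data limit}\label{sec:limit}
Let $x_1,x_2,\ldots$ be a stationary ergodic sequence of sites with an arbitrary marginal
distribution $\Pbb$. Independent samples are a special case. We assume that the primitives
are square-integrable with respect to $\Pbb$. The symbols $T$, $\sigma_n$ and $E_n$ refer to
$\mu=\Pbb$, and $T_N$, $\sigma_n^{(N)}$ and $E_n^{(N)}$ refer to $\mu=\widehat\Pbb_N$. The tree
behind $T_N$ is built from the first $N$ sites alone and is refined down to single sites. We
assume that the choices in its construction are made measurably.

Since these trees vary with $N$, we do not compare individual basis functions. We compare the
free-knot errors instead.

\begin{lemma}\label{lem:limit}
Let $f$ be a Borel function that is square-integrable with respect to $\Pbb$, and let $0<q<2$.
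For all $n\ge0$ and $N\ge1$,
\begin{equation}\label{eq:mean}
\Ebb\big[E_n^{(N)}(f)^2\big]\le E_n(f)^2,\qquad
\Ebb\big[\sup_NE_n^{(N)}(f)^q\big]\le\frac2{2-q}E_n(f)^q.
\end{equation}
Moreover, almost surely,
\begin{equation}\label{eq:as}
E_{2n}(f)\le\liminf_{N\to\infty}E_n^{(N)}(f)\le\limsup_{N\to\infty}E_n^{(N)}(f)\le E_n(f).
\end{equation}
\end{lemma}

\begin{proof}
For $g\in\Sigma_n$, the quantity $E_n^{(N)}(f)^2$ is at most the average $A_N$ of $(f-g)^2$
over the first $N$ sites. This average has mean $\|f-g\|^2$ and converges to it almost surely
by Birkhoff's theorem. By the maximal ergodic inequality, see \cite[Chapter 1]{K85},
$\sup_NA_N$ exceeds $t$ with probability at most $\|f-g\|^2/t$. Integrating this bound gives
$\Ebb[\sup_NA_N^{q/2}]\le\frac2{2-q}\|f-g\|^q$. Letting $g$ run through a minimizing sequence
proves \eqref{eq:mean} and the last inequality in \eqref{eq:as}.

It remains to prove the first inequality in \eqref{eq:as}, which for $n=0$ is Birkhoff's
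theorem. Let $n\ge1$. For an interval $I$, put $e(I)\isdef\min_{p\in\Pcal}\int_I(f-p)^2\dd\Pbb$,
and define $e_N(I)$ in the same way with $\widehat\Pbb_N$. The primitives that vanish
$\Pbb$-almost everywhere on $I$ almost surely vanish at all sites in $I$. Both minima may
therefore be taken over a fixed complement of this subspace. There, the empirical Gram matrices
converge to an invertible matrix, and the normal equations show that $e_N(I)\to e(I)$ almost
surely.

Given $\varepsilon>0$, remove finitely many points from $[0,1]$ such that $\int_\rho
f^2\dd\Pbb\le\varepsilon$ for each gap $\rho$. We call these points and gaps cells. For a
partition into at most $n$ intervals $I_i$, let $I_i'$ be the union of the cells contained in
$I_i$. The cells not covered by the intervals $I_i'$ are gaps, and there are at most $n-1$ of
them. Approximating $f$ by zero on these gaps gives
\[
E_{2n}(f)^2\le\sum_ie(I_i')+n\varepsilon .
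\]
On the other hand, $e_N(I_i)\ge e_N(I_i')$, and the $I_i'$ belong to a finite family that does
not depend on the partition. Hence, almost surely,
$\liminf_NE_n^{(N)}(f)^2\ge E_{2n}(f)^2-n\varepsilon$. We let $\varepsilon\to0$ along a sequence.
\end{proof}

\begin{theorem}\label{th:limit}
Let $f$ be as in Lemma~\ref{lem:limit} and let $0<q<2$. There are constants $c,C>0$, depending
only on $m$ and $q$, such that the following statements hold.
\begin{enumerate}
\item[(i)] Almost surely,
\[
c\|Tf\|_{\ell^q}\le\liminf_{N\to\infty}\|T_Nf\|_{\ell^q}
\le\limsup_{N\to\infty}\|T_Nf\|_{\ell^q}\le C\|Tf\|_{\ell^q},
\]
where the value $\infty$ is allowed.
\item[(ii)] We have $\Ebb\big[\sup_N\|T_Nf\|_{\ell^q}^q\big]\le C\|Tf\|_{\ell^q}^q$.
\item[(iii)] Let $\alpha=1/q-1/2$. If $\sigma_n(f)\le A(n+1)^{-\alpha}$ for all $n\ge0$, then
\[
\Ebb\big[\sigma_n^{(N)}(f)^2\big]^{1/2}\le CA(n+1)^{-\alpha}
\qquad\text{for all }n\ge0\text{ and }N\ge1.
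\]
\end{enumerate}
\end{theorem}

\begin{proof}
The equivalence \eqref{eq:lq} holds for $\Pbb$ and for all $\widehat\Pbb_N$ with the same
constants. Summing the second inequality in \eqref{eq:mean} with the weights $(n+1)^{-q/2}$
proves (ii). If $\|Tf\|_{\ell^q}<\infty$, it also shows that
$\sum_n(n+1)^{-q/2}\sup_NE_n^{(N)}(f)^q$ is almost surely finite. The upper bound in (i) then
follows from \eqref{eq:as} and the reverse Fatou lemma. For the lower bound, Fatou's lemma,
\eqref{eq:as} and the monotonicity of $E_n(f)$ give
\[
\liminf_{N\to\infty}\sum_{n\ge0}\frac{E_n^{(N)}(f)^q}{(n+1)^{q/2}}
\ge\sum_{n\ge0}\frac{E_{2n}(f)^q}{(n+1)^{q/2}}
\ge\frac12\sum_{n\ge0}\frac{E_n(f)^q}{(n+1)^{q/2}}.
\]
Under the hypothesis of (iii), \eqref{eq:easy} yields $E_n(f)\le CA(n+1)^{-\alpha}$. We apply
\eqref{eq:dyadic} to $\widehat\Pbb_N$ with $\beta=\alpha+1$, and we conclude by Minkowski's
inequality and the first bound in \eqref{eq:mean}.
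\end{proof}

Thus $Tf\in\ell^q$ if and only if the samplet coefficients of the data almost surely stay
bounded in $\ell^q$ as $N\to\infty$.

\section{Optimality on H\"older classes}\label{sec:optimal}
In this section, $\mu$ is any probability measure on $D=[0,1)^d$, intervals refer to the Morton
order, and $\Pcal=\Pcal_k$. Distances and open balls $B(x,r)$ are taken in the maximum norm.
Let $0<s\le k+1$ and write $s=s_0+\theta$ with $s_0\in\Nbb_0$ and $0<\theta\le1$. The H\"older
ball $\Fcal_s$ consists of the functions on $\Rbb^d$ whose derivatives up to order $s_0$ are
bounded by $1$ and whose derivatives of order $s_0$ are $\theta$-H\"older with constant $1$.

How well $\Fcal_s$ can be compressed in $L^2(\mu)$ depends on the geometry of $\mu$. For
Sobolev balls, adaptive piecewise polynomial approximation with respect to general measures
goes back to \cite{BS67}, and asymptotic exponents of widths are studied in \cite{KN22}. The
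next theorem compares $\Psi$ with all other orthonormal bases for each individual measure. It
is not asymptotic, and so it also applies to finite data sets.

\begin{theorem}\label{th:optimal}
Let $\alpha,A>0$. Suppose that, in some orthonormal basis of $L^2(\mu)$, the best $n$-term error
of every $f\in\Fcal_s$ is at most $A(n+1)^{-\alpha}$ for all $n\ge0$. Then the samplet basis
$\Psi$ satisfies
\[
\sigma_n(f)\le CA(n+1)^{-\alpha}\qquad\text{for all }f\in\Fcal_s\text{ and }n\ge0,
\]
where $C$ depends only on $d$, $k$, $s$ and $\alpha$.
\end{theorem}

The proof uses a simple version of the approximate Voronoi diagrams of linear size from
\cite{AM02}.

\begin{lemma}\label{lem:voronoi}
Let $Z\subset[0,1]^d$ be finite and nonempty. There is a map $z\colon D\to Z$ that is constant
on each member of a partition of $D$ into at most $C_d|Z|$ intervals and satisfies
$|x-z(x)|\le18\dist(x,Z)$ for all $x\in D$.
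\end{lemma}

\begin{proof}
Call a dyadic cube $Q\subset D$ of side length $h$ active if $\dist(Q,Z)\le h$. The parent of an
active cube is active. We label $D$ with any point of $Z$. An active cube $Q\neq D$ inherits the
label $y$ of its parent if $\dist(Q,y)\le8h$. Otherwise, it is relabeled with a point $y'\in Z$
such that $\dist(Q,y')\le h$. Every label is then within distance $8h$ of its cube.

To count the relabeled cubes, choose nested maximal $2^{-j}$-separated subsets $Z_j\subset Z$
for $j\ge-5$. Suppose that $Q$ is relabeled and $h=2^{-j}$. Then $8h<\dist(Q,y)\le17h$, whence
$7h<|y-y'|\le19h$. The points of $Z_j$ nearest to $y$ and $y'$ are therefore distinct, less than
$21h$ apart, and within $18h$ of $Q$. They cannot both belong to the $32h$-separated set
$Z_{j-5}$. We charge $Q$ to one that does not. A point lies in $Z_j\setminus Z_{j-5}$ for at
most five values of $j$, so it is charged $O_d(1)$ times.

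Let $z(x)$ be the label of the smallest relabeled cube containing $x$, or the label of $D$ if
there is none. As dyadic cubes are intervals, $z$ is constant on each of $O_d(|Z|)$ intervals
partitioning $D$. If $x\notin Z$, let $h$ be the side length of the smallest active cube
containing $x$. Then $\dist(x,Z)>h/2$ and $|x-z(x)|\le9h$. If $x\in Z$, all dyadic cubes
containing $x$ are active, and $z(x)=x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:optimal}]
Let $1/q=\alpha+1/2$. We consider balls $B(x,r)$ with $x\in[0,1]^d$ and
$r\in\{1,\frac12,\frac14,\ldots\}$, and we call $r^s\mu(B(x,r))^{1/2}$ the weight of such a ball.
A family of balls is \emph{separated} if the doubled balls $B(x,2r)$ are pairwise disjoint. Let
$\mathcal N(\lambda)$ be the supremum of the sizes of separated families of balls of weight at
least $\lambda$.

We first show that
\begin{equation}\label{eq:packing}
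\mathcal N(\lambda)\le C(A/\lambda)^q\qquad\text{for all }\lambda>0,
\end{equation}
using the hypercube argument of Kashin \cite{Ka85} and Donoho \cite{D93}. Let $B(x_i,r_i)$,
$i=1,\ldots,n$, be a separated family with weights at least $\lambda$. Fix a smooth function
$\chi$ that equals $1$ on $B(0,1)$ and has compact support in $B(0,2)$. Choose $t_i\in(0,1]$
such that the functions $\varphi_i=t_ir_i^s\chi((\cdot-x_i)/r_i)$ have norm $\lambda$ in
$L^2(\mu)$. Their supports are disjoint. Thus, for any signs, $f=\sum_i\pm\varphi_i$ belongs to
$C\Fcal_s$ and satisfies $\|f\|^2=n\lambda^2$.

For an element $\phi$ of the given basis, put $v_\phi=\sum_i(\varphi_i,\phi)^2$. Then
$v_\phi\le\lambda^2$ and $\sum_\phi v_\phi=n\lambda^2$. For independent random signs, the mean of
$\sum_\phi(f,\phi)^4$ is at most $3\sum_\phi v_\phi^2\le3n\lambda^4$. Fix signs for which this
bound holds. By the Cauchy--Schwarz inequality, any $\lfloor n/12\rfloor$ coefficients of $f$
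have a sum of squares of at most $n\lambda^2/2$. The hypothesis now gives
$\lambda\sqrt{n/2}\le CAn^{-\alpha}$, which is \eqref{eq:packing}.

Next, fix $n\ge1$ and let $\lambda=An^{-1/q}$. Balls of weight at least $\lambda$ have one of
finitely many radii. As in \cite{MP03}, we go through these radii in increasing order and select
such balls as long as the selected family stays separated. Let $Z$ consist of their centers and
the origin. By \eqref{eq:packing}, $|Z|\le Cn$. By construction, every ball $B(x,r)$ of weight
at least $\lambda$ satisfies $\dist(x,Z)<4r$.

For each dyadic $r\le1/4$, take a maximal $r$-separated subset of
$\{x\in D:4r\le\dist(x,Z)<8r\}$ and the balls of radius $r$ around its points. All these balls
together cover $D\setminus Z$, and each has weight less than $\lambda$. If two of the doubled
balls intersect, their radii differ by a factor of less than $5$. Each doubled ball hence meets
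only $O_d(1)$ others, and the cover splits into $O_d(1)$ separated families. By
\eqref{eq:packing}, it contains at most $C2^{iq}n$ balls with weight in
$[2^{-i-1}\lambda,2^{-i}\lambda)$. Since $q<2$, we obtain
\[
\int_D\dist(x,Z)^{2s}\dd\mu\le C\sum_{i\ge0}4^{-i}\lambda^2\,2^{iq}n\le C\lambda^2n
=CA^2n^{-2\alpha}.
\]

Finally, let $f\in\Fcal_s$ and take $z$ from Lemma~\ref{lem:voronoi}. Let $g(x)$ be the value at
$x$ of the Taylor polynomial of $f$ of degree $s_0\le k$ centered at $z(x)$. Then $g$ has at most
$Cn$ pieces and $|f-g|\le C\dist(\cdot,Z)^s$, so $\|f-g\|\le CAn^{-\alpha}$. The hypothesis with
$n=0$ also gives $\|f\|\le A$. Therefore, $E_n(f)\le CA(n+1)^{-\alpha}$ for all $n\ge0$, and
Theorem~\ref{th:spaces} with $t=\infty$ completes the proof.
\end{proof}

\section{Conclusions}\label{sec:conclusion}
With a cluster tree chosen from the local Gram matrices, samplets have the same approximation
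spaces in $L^2$ as piecewise primitives with free knots, for every distribution of the data
sites. Because the constants do not depend on the measure, one estimate covers finite data sets
and their infinite data limit. This has given the equivalence of discrete and continuous
sparsity and the optimality of the basis on H\"older balls. The same tree makes hard
thresholding converge almost everywhere. Only the tree differs from the usual construction, and
the transform keeps its linear cost.

The results have some limits. They concern errors measured in $L^2$, and in several variables
the knots are free along one fixed order. The clusters are intervals of this order and need not
be boxes, so we make no claim about the compression of kernel matrices in this basis. The bound
$K=O(m^6)$ has not been optimized, and we have not tested the construction numerically.

\end{document}
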